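\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\pre}{\operatorname{pre}}

\title{Paying for Every Step: Directional Noise and the\\ Sample Complexity of Accurate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One gradient of a Lipschitz population loss can be estimated to accuracy $\varepsilon$ from $O(1/\varepsilon^2)$ examples. An optimizer needs $T$ gradients, each at a point determined by the earlier estimates. \citet{livni2024} asked how many examples this takes when they may be reused. For convex losses and $T=1/\varepsilon^2$, he proved lower bounds of $\Omega(\varepsilon^{-3})$ against a malicious analyst and $\widetilde\Omega(\varepsilon^{-2.5})$ against gradient descent, the latter for restricted estimators. We show that the dimension-free answer in both cases is
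\[
 \Theta\!\left(T/\varepsilon^2\right),
\]
which is $\Theta(\varepsilon^{-4})$ in his setting. The lower bound holds for gradient descent with any constant step size and any fixed momentum, in polynomial dimension. It applies to every estimator, including one that knows the loss, the optimizer, and a prior from which the data distribution is drawn. The proof studies gradient noise along a direction selected from the same sample. We show that a useful direction leaves a visible mark on $\Omega(1/\varepsilon^2)$ examples, and we construct a convex loss for which marked examples carry no information about later gradients.
\end{abstract}

\section{Introduction}

Concentration inequalities control the error of a batch gradient at a point chosen before the batch is drawn. For a $1$-Lipschitz loss, $O(1/\varepsilon^2)$ examples give Euclidean error $\varepsilon$ in any dimension, and $T$ points fixed in advance cost only an additional factor $\log T$. The points visited in training are not fixed in advance. The usual remedy is a new batch for every step, which multiplies the cost by $T$. For real-valued queries, adaptive data analysis reduces this factor to about $\sqrt T$ \citep{bassily2016}. It is natural to expect a similar saving for gradients, especially when the loss is convex and the queries come from gradient descent rather than from an adversary.

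\citet{livni2024} posed this problem. Stochastic gradient descent minimizes a convex Lipschitz loss to accuracy $\varepsilon$ with $O(1/\varepsilon^2)$ examples, although none of its gradient estimates need be accurate. He asked what it costs to make all $T=1/\varepsilon^2$ estimates accurate. His bounds leave the exponent of $1/\varepsilon$ between $3$ and $4$ for an arbitrary analyst. For gradient descent they leave it between $2.5$ and $4$, and the lower bound needs assumptions on the estimator.

We close both gaps, using a quantity that also appears in \citet{rana2026}. They measure the gradient noise $\xi(z)$ of an example only through the numbers $\xi(z)^\top u$, where $u$ ranges over the updates available to an optimizer. This lets them bound the error of one step even when the batch itself selects $u$. We bound the same numbers from below and follow them over many steps. A selected direction can be aligned with the population gradient only if $\xi(z)^\top u$ is unusually large for many examples in the sample. A loss function can test for this, and can withhold its next gradient from those examples.

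We prove the following results.
\begin{enumerate}
\item We count the examples marked by one selected direction (Proposition~\ref{prop:mark}). We then show that these costs add over a sequence of selections, even when all possible queries are known in advance (Theorem~\ref{thm:tree}).

\item We show that gradient descent on a convex Lipschitz loss, with or without momentum, can be made to carry out any finite sequence of such selections. The construction tolerates adversarial gradient errors for any number of steps (Proposition~\ref{prop:simulate}).

\item We conclude that $\varepsilon$-accurate gradients along $T$ steps require $\Omega(T/\varepsilon^2)$ examples (Theorem~\ref{thm:lower}). We give a matching upper bound, without the factor $\log T$ of plain sample splitting (Theorem~\ref{thm:upper}).
\end{enumerate}

\subsection{Related Work}

\subsubsection{Adaptive Data Analysis}

\citet{dwork2015a} and \citet{bassily2016} use differential privacy to answer adaptive real-valued queries. The latter answer $T$ queries with $\widetilde O(\sqrt T/\varepsilon^2)$ examples. \citet{hardt2014} and \citet{steinke2015} prove lower bounds with an analyst who identifies sample points and removes them from later queries. We follow this general plan. Their analyst knows the distribution, and keeps information secret from the mechanism. \citet{elder2016} removes this advantage by giving both parties the same prior, and defeats particular families of mechanisms. \citet{nissim2023} remove it under a cryptographic assumption. \citet{lyu2024} obtain stronger bounds for mechanisms that must also be accurate on the sample.

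\subsubsection{Gradient Queries}

The closest work is \citet{livni2024}, who also embeds an adaptive analyst in a run of gradient descent. \citet{feldman2017} reduce Euclidean mean estimation in $\R^p$ to $O(p)$ real-valued queries of comparable accuracy. With \citet{bassily2016}, this gives $\widetilde O(\sqrt{Tp}/\varepsilon^2)$ examples for $T$ gradients. A lower bound linear in $T$ therefore needs a dimension that grows with $T$.

\subsubsection{Directional Noise and Fingerprinting}

\citet{rana2026} introduce the directional Rademacher complexity of an update set. Their analysis draws a new batch at each step. The correlation between an accurate estimate and the examples that produced it is the basis of fingerprinting arguments \citep{dwork2015c}. \citet{attias2024} use it to show that an accurate convex learner can be forced to expose $\Omega(1/\varepsilon^2)$ examples. Proposition~\ref{prop:mark} is a deterministic statement of this kind. The additional difficulty here is to repeat it $T$ times with a test that the estimator can inspect.

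\subsubsection{Hard Instances for Gradient Methods}

\citet{amir2021} use maxima of linear functions to steer gradient descent toward points that overfit. \citet{feldman2016} and \citet{schliserman2024} reduce the dimension of overfitting constructions with nearly orthogonal vectors. \citet{goujaud2023} construct convex functions on which the heavy-ball method cycles. Our loss uses a maximum of linear functions and nearly orthogonal vectors, together with a quadratic term that damps the estimator's errors.

\section{Setup and Notation}\label{sec:setup}

A loss $\ell(\theta;z)$ on $\R^p$ is \emph{admissible} if it is convex and $1$-Lipschitz in $\theta$ for every example $z$. It comes with a measurable choice of subgradient $\nabla\ell(\theta;z)$. For a distribution $P$, write
\[
 F(\theta)=\E_{Z\sim P}\,\ell(\theta;Z),\qquad
 g(\theta)=\E_{Z\sim P}\nabla\ell(\theta;Z).
\]
Norms are Euclidean unless marked otherwise.

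Fix a step size $\eta>0$ and a momentum parameter $\beta\in[0,1)$. Given gradient estimates $h_0,h_1,\ldots$, the optimizer starts at $\theta_{-1}=\theta_0=0$ and sets
\begin{equation}\label{eq:optimizer}
 \theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\eta h_t .
\end{equation}
Gradient descent is the case $\beta=0$. The estimate $h_t$ is \emph{$\varepsilon$-accurate} if $\|h_t-g(\theta_t)\|\le\varepsilon$.

An \emph{oracle} is any measurable randomized map from $n$ independent examples to a sequence $(h_0,\ldots,h_{T-1})$. It may depend on $\ell,\eta,\beta,T$, and $\varepsilon$. In particular, it can evaluate each sampled loss everywhere, look ahead, and spend its error allowance on steering the iterates. It \emph{succeeds} if all $T$ estimates are $\varepsilon$-accurate. Let $n_{\eta,\beta}(T,\varepsilon)$ be the least $n$ such that every admissible loss, in every dimension, has an oracle that succeeds with probability at least $2/3$ for every $P$.

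A \emph{general analyst} instead chooses each query $q_t$, a map from examples to the Euclidean unit ball, after seeing the earlier answers. An answer is $\varepsilon$-accurate if it is within $\varepsilon$ of $\E_Pq_t$. The optimizer \eqref{eq:optimizer} is the analyst with $q_t=\nabla\ell(\theta_t;\cdot)$.

Throughout, $a=10^{-4}$. Constants with subscript $\beta$ depend only on $\beta$, and we make no attempt to optimize them.

\section{Directional Noise of a Reused Sample}\label{sec:noise}

Consider observations $Y_i=\mu+\xi_i$ in $\R^d$ with $\xi_i\sim N(0,K^2I/d)$, and the set of normalized sign updates
\begin{equation}\label{eq:signs}
 \mathcal U=\{-1/\sqrt d,\,1/\sqrt d\}^d .
\end{equation}
For a batch of size $B$, the directional Rademacher complexity of \citet{rana2026} equals
\[
 \E\sup_{u\in\mathcal U}\Big|\frac1B\sum_{i=1}^B\xi_i^\top u\Big|
 =\sqrt{\frac2\pi}\,\frac K{\sqrt B},
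\]
where the random signs can be dropped by symmetry. Thus $O(K^2)$ examples suffice to select a direction with constant error. Along a direction fixed in advance, the noise of one example is only of order $K/\sqrt d$. We exploit the difference between these two scales.

\subsection{One Selected Direction}

Under the prior $\mu\sim N(0,I/d)$, the posterior mean is $\widehat\mu=(K^2+B)^{-1}\sum_iY_i$. For a unit vector $u$ computed from the batch, the difference $u^\top(\widehat\mu-\mu)$ has posterior variance at most $1/d$. The next statement shows what this forces.

\begin{proposition}[Marked Examples]\label{prop:mark}
Let $\mu,\xi_1,\ldots,\xi_B,u\in\R^d$, let $K,r>0$, and put $\widehat\mu=(K^2+B)^{-1}\sum_i(\mu+\xi_i)$. Suppose that
\[
 u^\top\mu\ge2a,\qquad
 |u^\top(\widehat\mu-\mu)|\le r,\qquad
 \sum_i(\xi_i^\top u)^2\le36K^2,\qquad
 r(K^2+2B)\le aK^2 .
\]
Then $\xi_i^\top u>r$ for at least $a^2K^2/36$ indices $i$.
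\end{proposition}

When $d$ is large we can take $r\gg K/\sqrt d$, so that a new example is almost never marked. To recognize a marked example, one needs only the scalar $u^\top\mu$. That scalar can be found by a second query, because $u^\top Y$ is concentrated around it. The test therefore needs no advance knowledge of $\mu$, and publishing it reveals nothing about $\mu$. The proof is in Appendix~\ref{app:mark}.

\subsection{Repeated Selection}

A \emph{direction tree} of depth $D$ in $\R^d$ is a finite rooted tree with all leaves at depth $D$. Each internal node $j$ has a query $q_j$ with values in the unit ball of $\R^d$. It also has a finite set $\mathcal U_j$ of unit vectors, which index its children. A leaf is \emph{$\alpha$-good} for $P$ if every edge $(j,u)$ on its path satisfies
\begin{equation}\label{eq:good}
 u^\top\E_Pq_j\ \ge\ \max_{u'\in\mathcal U_j}u'^\top\E_Pq_j-\alpha .
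\end{equation}

\begin{theorem}\label{thm:tree}
Let $k\ge1$ be an integer and let $K\ge12$. There are a dimension $d=O(k^2K^2\log(kK))$, a direction tree of depth $2k$ in $\R^d$ with at most $e^{3kd}$ nodes, and a prior over distributions $P$ with the following property. If
\[
 n<\frac{a^2kK^2}{72},
\]
then every randomized rule that sees $n$ independent examples from $P$ outputs an $a/(2K)$-good leaf with probability at most $5e^{-K^2}$. The probability includes the draw of $P$.
\end{theorem}

The rule may know both the tree and the prior. The levels of the tree alternate between selecting a sign direction $u$ and selecting an approximation of $u^\top\mu$. Each such pair leads to a new independent mean, which is hidden from the examples just marked. Almost all of the population remains informative, while the informative part of the sample shrinks by $\Omega(K^2)$ examples in most rounds. Appendix~\ref{app:tree} gives the construction and the proof.

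\subsection{Optimizer Updates and Direction Trees}

The optimizer \eqref{eq:optimizer} cannot choose its queries freely, so the loss must lead it through the tree. Give each vertex $\sigma$ of a tree its own orthonormal vector $e_\sigma$, write $\pre\sigma$ for its parent, and consider the convex function
\[
 \frac14\|x\|^2+\max_\sigma\Big(e_\sigma-\frac12e_{\pre\sigma}\Big)^{\!\top}x .
\]
At $x=-e_\sigma$ the maximum is attained by the children of $\sigma$. A unit gradient step using the child $\sigma'$ lands exactly at $-e_{\sigma'}$. Small perturbations are halved at each step, so they do not accumulate. Adding the queries and directions to the slopes gives the following result.

\begin{proposition}[Simulation]\label{prop:simulate}
For each $\beta\in[0,1)$ there is $C_\beta\ge1$ with the following property. Take a direction tree of depth $D$ in $\R^d$ with $N$ nodes, a step size $\eta>0$, and $0<\varepsilon\le1/C_\beta$. There are an admissible loss on $\R^p$, with $p\le Dd+O(\log N)$, and a map from $\R^p$ to the leaves, such that for every $P$ and every sequence of $\varepsilon$-accurate estimates $h_0,\ldots,h_{2D-1}$:
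\begin{enumerate}
\item[(i)] the iterate $\theta_{2D}$ is mapped to a $C_\beta\varepsilon$-good leaf;
\item[(ii)] $\|\theta_t\|\le\eta/4$ for all $t\le2D$.
\end{enumerate}
If the estimates lie in a countable set fixed in advance, the loss can be chosen so that every $\ell(\cdot;z)$ is differentiable at $\theta_0,\ldots,\theta_{2D-1}$. If that set is finite, every $\ell(\cdot;z)$ can be chosen infinitely differentiable on $\R^p$.
\end{proposition}

The proof is in Appendix~\ref{app:simulate}.

\section{Sample Requirements for Training}\label{sec:training}

Combining Theorem~\ref{thm:tree} with Proposition~\ref{prop:simulate} gives our main result.

\begin{theorem}\label{thm:lower}
For each $\beta\in[0,1)$ there is $c_\beta\in(0,1/2]$ such that the following holds for all $T\ge4$, $\eta>0$, and $0<\varepsilon\le c_\beta$. There are an admissible loss in dimension
\[
 p=O\big(T^3\varepsilon^{-2}\log(T/\varepsilon)\big)
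\]
and a prior over distributions under which every oracle with
\[
 n\le c_\beta\,\frac T{\varepsilon^2}
\]
examples succeeds with probability at most $\exp(-c_\beta/\varepsilon^2)$.
\end{theorem}

For $\eta\le4$, the iterates used in the proof stay in the unit ball. The theorem therefore also covers projected gradient descent on that ball. If the oracle returns rational vectors, the population loss is differentiable at these iterates. In that case the theorem holds even when an estimate may approximate any subgradient of $F$. If the oracle uses a fixed floating-point format, it holds for infinitely differentiable losses.

For the upper bound, we draw a batch of size $O(1/\varepsilon^2)$ and check its mean against one validation set shared by all steps. We draw another batch whenever the check fails.

\begin{theorem}\label{thm:upper}
For all $T\ge1$ and $\varepsilon,\delta\in(0,1)$, there is a mechanism that uses
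\[
 O\!\left(\frac{T+\log(1/\delta)}{\varepsilon^2}\right)
\]
examples and has the following guarantee. For every dimension, distribution, and general analyst, all $T$ of its answers are $\varepsilon$-accurate with probability at least $1-\delta$.
\end{theorem}

Both proofs are in Appendix~\ref{app:training}. Together they give, for $T\ge4$, $\varepsilon\le c_\beta$, and every $\eta>0$,
\begin{equation}\label{eq:answer}
 c_\beta\frac T{\varepsilon^2}\ \le\ n_{\eta,\beta}(T,\varepsilon)\ \le\ C\frac T{\varepsilon^2},
\end{equation}
with $C$ universal. The same bounds hold for general analysts. Gradient descent on a convex loss is thus as expensive to serve as the worst analyst, and no reuse of examples saves more than a constant factor over one batch per step. For $T=1/\varepsilon^2$, accurate gradients cost $\Theta(\varepsilon^{-4})$ examples, while an accurate minimizer costs $O(\varepsilon^{-2})$.

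\paragraph{Scope.}
The lower bound concerns the accuracy of the gradients. The hard loss is easy to minimize, and its gradient changes by a constant within one step. We do not determine the sample complexity under a prescribed smoothness constant, nor the smallest dimension in which \eqref{eq:answer} holds.

\appendix

\section{Marked examples}\label{app:mark}

We prove Proposition~\ref{prop:mark}. The definition of $\widehat\mu$ gives
\[
 \sum_i\xi_i=K^2\widehat\mu+B(\widehat\mu-\mu),
 \qquad\text{so}\qquad
 \sum_i\xi_i^\top u\ge K^2(2a-r)-Br .
\]
Let $J=\{i:\xi_i^\top u>r\}$. The indices outside $J$ contribute at most $Br$. Hence
\[
 aK^2\le2aK^2-r(K^2+2B)\le\sum_{i\in J}\xi_i^\top u\le6K\sqrt{|J|},
\]
where the last step is Cauchy--Schwarz. This gives $|J|\ge a^2K^2/36$. \qed

\section{Lower bound for direction trees}\label{app:tree}

We prove Theorem~\ref{thm:tree}. We use the standard bounds
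\begin{equation}\label{eq:tails}
 \Pr\big(|N(0,s^2)|>y\big)\le2e^{-y^2/(2s^2)},\qquad
 \Pr(\chi^2_m>y)\le2^{m/2}e^{-y/4}.
\end{equation}
The second follows from $\E e^{\chi_m^2/4}=2^{m/2}$.

\subsection{Construction}

\paragraph{Parameters.}
Set
\[
 \tau=\frac a{15k},\qquad
 \alpha=\frac a{2K},\qquad
 \rho=\Big(\frac a{4K}\Big)^2,\qquad
 \mathcal C=\tau\mathbb Z\cap[-7,7].
\]
Let $d=\lceil C_0k^2K^2\log(kK)\rceil$. Since $kK\ge12$, a sufficiently large universal $C_0$ ensures
\begin{equation}\label{eq:dimension}
 d\ge\max\{|\mathcal C|,\,kK^2\},\qquad
 \frac{\tau^2d}2\ge K^2,\qquad
 2ke^{-\tau^2d/(2K^2)}+e^{-d/5}\le\rho .
\end{equation}
The assumption on $n$ implies $n\le kK^2\le d$.

A \emph{history} of length $t\le k$ is a sequence $v=((u_1,c_1),\ldots,(u_t,c_t))$ with $u_s\in\mathcal U$ from \eqref{eq:signs} and $c_s\in\mathcal C$. Write $v_s$ for its prefix of length $s$. There are at most $4^{dk}$ histories of length $k$.

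\paragraph{The prior.}
Let $Q=N(0,I/d)$ and
\[
 \mathcal G=\{\mu\in\R^d:\ \|\mu\|_1\ge4a\sqrt d,\ \ \|\mu\|\le6\}.
\]
For each history $v$ of length less than $k$, independently draw $\mu_v$ from $Q$ conditioned on $\mathcal G$. Then $\max_{u\in\mathcal U}u^\top\mu_v\ge4a$.

The $\ell_1$ ball of radius $4ad$ has volume $(8ad)^d/d!\le(8ea)^d$, and the standard Gaussian density is at most $(2\pi)^{-d/2}$. Hence $Q(\|\mu\|_1<4a\sqrt d)\le(9a)^d\le e^{-7d}$. By \eqref{eq:tails}, $Q(\|\mu\|>6)\le e^{-8d}$. Therefore
\begin{equation}\label{eq:prior}
 Q(\mathcal G^c)\le2e^{-7d}.
\end{equation}

\paragraph{The examples.}
To generate an example, draw $Y_v=\mu_v+\xi_v$ for every history $v$ of length less than $k$, with independent $\xi_v\sim N(0,K^2I/d)$. The example \emph{reaches} a history $v$ of length $t$ if
\begin{equation}\label{eq:reach}
 |u_s^\top Y_{v_{s-1}}-c_s|\le3\tau\qquad\text{for all }1\le s\le t .
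\end{equation}
The observed example $z$ lists $Y_v$ only for the histories $v$ that it reaches. Let $P$ be the law of $z$ given the means. An example that reaches $v$ also reaches every prefix of $v$, so \eqref{eq:reach} can be checked from $z$.

\paragraph{The tree.}
The nodes at depth $2t$ are the histories of length $t$. For $t<k$, node $v$ has direction set $\mathcal U$ and query
\[
 q_v(z)=\frac{Y_v}{2K}\,\one\{z\text{ reaches }v,\ \|Y_v\|\le2K\}.
\]
Assign distinct standard basis vectors $\mathbf b_c\in\R^d$ to the points $c\in\mathcal C$. The child $(v,u)$ of $v$ has direction set $\{\mathbf b_c:c\in\mathcal C\}$ and query
\[
 q_{v,u}(z)=\mathbf b_{[u^\top Y_v]}\,\one\{z\text{ reaches }v\}.
\]
Here $[y]$ is the point of $\mathcal C$ nearest to $y$, with ties broken downward. The direction $\mathbf b_c$ leads to the history obtained by appending $(u,c)$ to $v$. The tree has at most $(2k+1)4^{dk}\le e^{3kd}$ nodes, and it does not depend on the means.

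\subsection{Good leaves describe the population}

Call a history $v$ of length $t$ \emph{correct} if
\begin{equation}\label{eq:correct}
 u_s^\top\mu_{v_{s-1}}\ge2a
 \quad\text{and}\quad
 |u_s^\top\mu_{v_{s-1}}-c_s|\le2\tau
 \qquad\text{for all }1\le s\le t .
\end{equation}
We show by induction along its path that every $\alpha$-good leaf is correct. The empty history is correct. Suppose that $v$ is correct and has length $t<k$. Let $u$ and $\mathbf b_c$ be the next two directions, both satisfying \eqref{eq:good}.

For a new example, consider the event
\[
 |u_s^\top\xi_{v_{s-1}}|\le\tau\ \ (1\le s\le t),\qquad
 |u^\top\xi_v|\le\tau,\qquad
 \|\xi_v\|\le3K/2 .
\]
By \eqref{eq:tails} and \eqref{eq:dimension}, it fails with probability at most $\rho$. On this event the example reaches $v$, and $\|Y_v\|\le6+3K/2\le2K$. Cauchy--Schwarz gives
\[
 \|2K\,\E_Pq_v-\mu_v\|
 \le\sqrt{\rho\,\E\|Y_v\|^2}
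 \le\frac a{4K}\sqrt{36+K^2}\le\frac a2 .
\]
It follows from \eqref{eq:good} that
\[
 u^\top\mu_v\ge4a-2\cdot\frac a2-2K\alpha=2a .
\]

On the same event, $[u^\top Y_v]$ is within $3\tau/2$ of $u^\top\mu_v$. At most four grid points are this close. One of them therefore has coordinate at least $(1-\rho)/4$ in $\E_Pq_{v,u}$, whereas every more distant grid point has coordinate at most $\rho$. Since $(1-\rho)/4-\alpha>\rho$, condition \eqref{eq:good} forces $|u^\top\mu_v-c|\le3\tau/2$. This completes the induction.

It remains to show that no rule can find a correct history of length $k$.

\subsection{The posterior}

Write $Y_{i,v}=\mu_v+\xi_{i,v}$ for the variables that generate example $i$. Let $I_v\subseteq\{1,\ldots,n\}$ be the set of examples that reach $v$. Membership in $I_v$ is determined by observed values at proper prefixes of $v$. Integrating out the unobserved values therefore gives a likelihood proportional to
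\[
 \prod_v\prod_{i\in I_v}\exp\Big(-\frac d{2K^2}\|Y_{i,v}-\mu_v\|^2\Big).
\]
Given the whole observed sample, the means are thus independent, and $\mu_v$ has law $Q_v$ conditioned on $\mathcal G$, where
\begin{equation}\label{eq:posterior}
 Q_v=N\Big(\widehat\mu_v,\ \frac{K^2}{K^2+|I_v|}\cdot\frac Id\Big),
 \qquad
 \widehat\mu_v=\frac{\sum_{i\in I_v}Y_{i,v}}{K^2+|I_v|}.
\end{equation}
Put $\omega_v=Q_v(\mathcal G)$.

Call a history $v$ of length $k$ \emph{excluded} if, for some $s$,
\begin{equation}\label{eq:excluded}
 \omega_{v_{s-1}}>\frac12
 \qquad\text{and}\qquad
 |u_s^\top\widehat\mu_{v_{s-1}}-c_s|>3\tau .
\end{equation}
This property is determined by the observed sample. If an excluded history is correct, then $|u_s^\top(\mu_{v_{s-1}}-\widehat\mu_{v_{s-1}})|>\tau$ for the first $s$ satisfying \eqref{eq:excluded}. By \eqref{eq:tails}, \eqref{eq:dimension}, and \eqref{eq:posterior}, every excluded history satisfies
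\begin{equation}\label{eq:excludedbound}
 \Pr(v\text{ is correct}\mid\text{sample})
 \le4e^{-\tau^2d/2}\le4e^{-K^2}.
\end{equation}

\subsection{Most rounds are regular on every path}

A rule can search the tree for atypical nodes, so we need a statement that is uniform over paths. Call round $s$ of a history $v$ \emph{regular} if
\[
 \omega_{v_{s-1}}>\frac12
 \qquad\text{and}\qquad
 \sum_{i=1}^n(\xi_{i,v_{s-1}}^\top u_s)^2\le36K^2 .
\]
Fix $v$ and $s$. Condition on all means and noise variables at $v_0,\ldots,v_{s-2}$. This fixes $I_{v_{s-1}}$ and the regularity of the earlier rounds. It does not change the law of the variables at $v_{s-1}$.

The sum of squares has law $(K^2/d)\chi_n^2$. Since $n\le d$, it exceeds $36K^2$ with probability at most $e^{-8d}$.

For the other condition, write $\omega=\omega_{v_{s-1}}$. Let $\E_0$ denote expectation when $\mu_{v_{s-1}}$ is drawn from $Q$ without conditioning. In that experiment $\omega$ is the posterior probability of $\mathcal G$, and the actual experiment is obtained by conditioning on $\mu_{v_{s-1}}\in\mathcal G$. Thus \eqref{eq:prior} gives
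\[
 \Pr(\omega\le1/2)
 =\frac{\E_0[\omega\,\one\{\omega\le1/2\}]}{Q(\mathcal G)}
 \le\frac{\E_0[1-\omega]}{Q(\mathcal G)}
 =\frac{Q(\mathcal G^c)}{Q(\mathcal G)}
 \le3e^{-7d}.
\]

Each round is therefore irregular with conditional probability at most $4e^{-7d}$. Let $\mathcal E$ be the event that every history of length $k$ has more than $k/2$ regular rounds. A union bound over histories and sets of rounds gives
\begin{equation}\label{eq:regular}
 \Pr(\mathcal E^c)\le4^{dk}\,2^k\,(4e^{-7d})^{k/2}\le e^{-dk}\le e^{-K^2}.
\end{equation}

\subsection{Counting the lost examples}

We claim that, on $\mathcal E$, every correct history of length $k$ is excluded. Suppose that $v$ is correct and not excluded, and let $s$ be a regular round. Then $|u_s^\top\widehat\mu_{v_{s-1}}-c_s|\le3\tau$. With \eqref{eq:correct}, this gives
\[
 u_s^\top\mu_{v_{s-1}}\ge2a,\qquad
 |u_s^\top(\widehat\mu_{v_{s-1}}-\mu_{v_{s-1}})|\le5\tau .
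\]
Also, $5\tau(K^2+2n)\le15\tau kK^2=aK^2$. Proposition~\ref{prop:mark} therefore applies to the batch $I_{v_{s-1}}$ with $r=5\tau$. It gives at least $a^2K^2/36$ indices in this batch with $\xi_{i,v_{s-1}}^\top u_s>5\tau$. For each of them,
\[
 u_s^\top Y_{i,v_{s-1}}-c_s>5\tau-2\tau=3\tau,
\]
so $i\notin I_{v_s}$. The sets $I_{v_0}\supseteq I_{v_1}\supseteq\cdots\supseteq I_{v_k}$ are nested. Summing over the regular rounds gives $n\ge a^2kK^2/72$, a contradiction. This proves the claim.

Let $\widehat v$ be the output of any rule. It is a function of the observed sample and an independent seed. By \eqref{eq:excludedbound} and \eqref{eq:regular},
\[
 \Pr(\widehat v\text{ is $\alpha$-good})
 \le\Pr(\mathcal E^c)+\Pr(\widehat v\text{ is excluded and correct})
 \le5e^{-K^2}.
\]
This proves Theorem~\ref{thm:tree}. \qed

\section{Simulation by a convex loss}\label{app:simulate}

We prove Proposition~\ref{prop:simulate}.

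\subsection{Construction}

\paragraph{Constants.}
Define $\kappa_{-1}=0$, $\kappa_0=1$, and $\kappa_{t+1}=\kappa_t/2-\beta\kappa_{t-1}$. The roots of $y^2-y/2+\beta$ either lie in $[0,1/2]$ or are complex with modulus $\sqrt\beta<1$. Hence $H=\sum_{t\ge0}|\kappa_t|$ is finite, and $H\ge1$. Set
\[
 \gamma=\frac1{100H},\qquad C_\beta=\frac{22H}{\gamma^2}.
\]
The assumption $\varepsilon\le1/C_\beta$ gives $5H\varepsilon\le1/100$.

\paragraph{States.}
Create a \emph{query state} $j$ for each internal node, a \emph{choice state} $(j,u)$ for each edge, and a starting symbol $\varnothing$. The predecessor of $(j,u)$ is $j$. The predecessor of a query state is the edge entering it, or $\varnothing$ for the root. Write $\pre\sigma$ for the predecessor of $\sigma$, with $\pre\varnothing=\varnothing$, and call $\sigma$ a successor of $\pre\sigma$. If $j$ has depth $s$, give $j$ level $2s+1$ and give $(j,u)$ level $2s+2$.

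Take three orthogonal copies of $\R^M$. Give each state $\sigma$ a unit vector $e_\sigma$ in the copy indexed by its level modulo $3$, so that
\begin{equation}\label{eq:codes}
 |e_\sigma^\top e_{\sigma'}|\le1/16\qquad(\sigma\ne\sigma').
\end{equation}
For independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-M/512}$. There are at most $2N$ states, so $M=O(\log N)$ suffices. Put $e_\varnothing=0$.

The parameter space consists of these three copies and $D$ further orthogonal \emph{data blocks} $\R^d$, one for each depth $0,\ldots,D-1$. Thus $p=3M+Dd$.

\paragraph{The loss.}
In the data block for the depth of $j$, put
\[
 r_j(z)=-\gamma q_j(z),\qquad r_{(j,u)}(z)=\gamma u .
\]
For each state $\sigma$, define the slope
\[
 A_\sigma(z)=e_\sigma-\tfrac12e_{\pre\sigma}+\beta e_{\pre\pre\sigma}+r_\sigma(z).
\]
Its four terms are orthogonal, so $\|A_\sigma(z)\|\le2$. The offset $b_\sigma$ is $1/4$ for the root and $0$ for the other query states. For a choice state it is any number in $[0,\varepsilon]$.

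Let $\psi(y)=y^2/2$ for $0\le y\le2$ and $\psi(y)=2y-2$ for $y>2$. Define
\begin{equation}\label{eq:loss}
 \phi(x;z)=\big(\tfrac12+\beta\big)\psi(\|x\|)
 +\max_\sigma\{A_\sigma(z)^\top x+b_\sigma\},
 \qquad
 \ell(\theta;z)=\frac\eta{25}\,\phi\Big(\frac{5\theta}\eta;z\Big).
\end{equation}
The function $\phi$ is convex and $5$-Lipschitz, so $\ell$ is admissible. Its subgradient uses the first maximizing state in a fixed order. We call $A_\sigma(z)^\top x+b_\sigma$ the \emph{score} of $\sigma$.

With $x_t=5\theta_t/\eta$, an $\varepsilon$-accurate step of \eqref{eq:optimizer} becomes
\begin{equation}\label{eq:scaled}
 x_{t+1}=(1+\beta)x_t-\beta x_{t-1}-\E\nabla\phi(x_t;Z)-\zeta_t,
 \qquad\|\zeta_t\|\le5\varepsilon .
\end{equation}

\subsection{The iterates follow a path}

Set $\sigma_{-1}=\sigma_0=\varnothing$. We prove the following claim by induction on $t\le2D$. If $h_0,\ldots,h_{t-1}$ are accurate, there are states $\sigma_1,\ldots,\sigma_t$ with $\pre\sigma_s=\sigma_{s-1}$ such that
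\begin{equation}\label{eq:deviation}
 \Delta_t:=x_t+e_{\sigma_t}
 =-\sum_{s=0}^{t-1}\kappa_{t-1-s}\big(\E r_{\sigma_{s+1}}(Z)+\zeta_s\big).
\end{equation}
For $t=0$, both sides vanish. Suppose the claim holds up to some $t<2D$. Then
\[
 \|\Delta_t\|\le H\gamma+5H\varepsilon\le1/50,\qquad\|x_t\|\le51/50 .
\]

We first identify the maximizer in \eqref{eq:loss}. At $t=0$ it is the root, because $x_0=0$. Let $t\ge1$. A successor $\sigma$ of $\sigma_t$ satisfies $-A_\sigma(z)^\top e_{\sigma_t}=1/2$, since $e_\sigma$ and $e_{\pre\pre\sigma}$ are orthogonal to $e_{\sigma_t}$. Its score is at least $1/2-1/25$.

Now let $\sigma$ be any other state. At most one of $e_\sigma$, $e_{\pre\sigma}$, and $e_{\pre\pre\sigma}$ is a nonzero vector in the same copy as $e_{\sigma_t}$. Since $\pre\sigma\ne\sigma_t$, condition \eqref{eq:codes} gives $-A_\sigma(z)^\top e_{\sigma_t}\le1/16$. The score of $\sigma$ is at most
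\[
 \frac1{16}+\frac14+\frac1{25}<\frac12-\frac1{25}-\frac1{10}.
\]
For every $z$, the maximizer is therefore a successor of $\sigma_t$.

If $\sigma_t$ is a choice state, it has exactly one successor. If it is a query state, the scores of its successors do not depend on $z$. In both cases the selected maximizer is the same for every $z$. Call it $\sigma_{t+1}$. Then
\[
 \E\nabla\phi(x_t;Z)=(\tfrac12+\beta)x_t+\E A_{\sigma_{t+1}}(Z).
\]
If $h_t$ is accurate, substitution into \eqref{eq:scaled} gives
\[
 \Delta_{t+1}=\tfrac12\Delta_t-\beta\Delta_{t-1}-\E r_{\sigma_{t+1}}(Z)-\zeta_t,
\]
where $\Delta_{-1}=0$. By the recurrence for $\kappa$, this is \eqref{eq:deviation} at $t+1$. The induction is complete. Part (ii) follows from $\|\theta_t\|=\eta\|x_t\|/5$.

\subsection{The path ends at a good leaf}

Suppose that $\sigma_t=j$ is a query state. Among $\sigma_1,\ldots,\sigma_t$, only $j$ writes to the data block for its depth. By \eqref{eq:deviation}, the terms involving $r$ contribute exactly $\gamma\E_Pq_j$ to that block. The terms involving $\zeta$ have total norm at most $5H\varepsilon$. The score of $(j,u)$ therefore differs from
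\[
 \frac12+\gamma^2u^\top\E_Pq_j
\]
by at most $2\cdot5H\varepsilon+\varepsilon\le11H\varepsilon$. Hence the selected direction satisfies \eqref{eq:good} with $\alpha=22H\varepsilon/\gamma^2=C_\beta\varepsilon$.

The state $\sigma_{2D}$ is thus the edge entering a $C_\beta\varepsilon$-good leaf. Map $\theta$ to the leaf whose entering edge $\sigma$ minimizes $\|5\theta/\eta+e_\sigma\|$. Distinct vectors $e_\sigma$ are more than $1$ apart, and $\|\Delta_{2D}\|\le1/50$. This map therefore recovers the leaf, which proves part (i).

\subsection{Differentiability}

Suppose that the estimates lie in a fixed countable set. Then all possible iterates $x_t$ lie in a countable set $\mathcal X$ that does not depend on the loss. Two choice states with the same predecessor tie at a point of $\mathcal X$ only if the difference of their offsets takes one of countably many values. Choose the offsets in $[0,\varepsilon]$ to avoid all these values.

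Whenever $t<2D$ and $h_0,\ldots,h_{t-1}$ are accurate, the maximizer at $x_t$ is now unique, with a positive margin that is uniform in $z$. Each $\ell(\cdot;z)$, and hence $F$, is then quadratic in a neighborhood of $\theta_t$. In particular, $g(\theta_t)$ is the only subgradient of $F$ there.

If the set of estimates is finite, so is $\mathcal X$, and these neighborhoods contain balls of a common radius. Convolve $\ell(\cdot;z)$ with a smooth symmetric probability density supported in such a ball. The result is convex, $1$-Lipschitz, and infinitely differentiable. Its gradient at each of these iterates is unchanged, because the original gradient is affine on the ball. \qed

\section{Sample complexity bounds}\label{app:training}

\subsection{Lower bound}

We prove Theorem~\ref{thm:lower}. Put
\[
 k=\lfloor T/4\rfloor,\qquad K=\frac a{2C_\beta\varepsilon}.
\]
Choose $c_\beta$ small enough that $\varepsilon\le c_\beta$ implies $K\ge12$ and $\varepsilon\le1/C_\beta$. Take the tree and prior from Theorem~\ref{thm:tree}, and apply Proposition~\ref{prop:simulate} with $D=2k$. Since $K\le1/\varepsilon$, the dimension is $O(kd)=O(T^3\varepsilon^{-2}\log(T/\varepsilon))$.

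An oracle determines $\theta_{4k}$, and hence a leaf, from its sample and its seed. Whenever it succeeds, this leaf is $\alpha$-good with $\alpha=C_\beta\varepsilon=a/(2K)$. If $n<a^2kK^2/72$, Theorem~\ref{thm:tree} bounds the success probability by $5e^{-K^2}\le e^{-K^2/2}$. Since $k\ge T/8$, both conclusions follow after decreasing $c_\beta$. \qed

\subsection{Upper bound}

We prove Theorem~\ref{thm:upper}. The validation step uses the description-length argument of \citet{dwork2015b}. Set
\[
 L=\big\lceil\max\{2T,\,8\log(2/\delta)\}\big\rceil,\qquad
 B=\Big\lceil\frac{36}{\varepsilon^2}\Big\rceil,\qquad
 m=\Big\lceil\frac{72(L+\log(2/\delta))}{\varepsilon^2}\Big\rceil .
\]
Split the sample into batches $S_1,\ldots,S_L$ of size $B$ and a validation set $V$ of size $m$. Write $q(S)$ for the mean of $q$ on $S$. Given a query $q$, take the next unused batch $S_j$. Return $q(S_j)$ if
\[
 \|q(S_j)-q(V)\|\le2\varepsilon/3,
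\]
and otherwise try the next batch. The mechanism fails if it runs out of batches. In the analysis we fix the analyst's random seed.

\paragraph{Accepted answers are accurate.}
Condition on $S_1,\ldots,S_L$. The query in trial $j$ is determined by which of the earlier trials were accepted. Fewer than $2^L$ queries can therefore occur, and this family is independent of $V$.

For a fixed query, $\E\|q(V)-\E_Pq\|\le m^{-1/2}\le\varepsilon/6$. Changing one example changes this norm by at most $2/m$. The bounded differences inequality \citep{mcdiarmid1989} gives
\[
 \Pr\big(\|q(V)-\E_Pq\|>\varepsilon/3\big)\le e^{-m\varepsilon^2/72}\le2^{-L}\delta/2 .
\]
With probability at least $1-\delta/2$, the validation error is thus at most $\varepsilon/3$ for every query that can occur. On this event, every accepted answer is $\varepsilon$-accurate.

\paragraph{The batches suffice.}
Call trial $j$ \emph{favorable} if its query satisfies $\|q(S_j)-\E_Pq\|\le\varepsilon/3$, or if all $T$ queries have already been answered. Condition on $V$ and $S_1,\ldots,S_{j-1}$. The query is then fixed, and Chebyshev's inequality shows that the trial is favorable with probability at least $1-9/(B\varepsilon^2)\ge3/4$.

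The number of favorable trials therefore dominates a binomial variable with parameters $L$ and $3/4$. By Hoeffding's inequality, it is at least $L/2\ge T$ except with probability $e^{-L/8}\le\delta/2$. On the validation event, every favorable trial that is carried out is accepted. All $T$ queries are then answered.

The mechanism uses $LB+m=O((T+\log(1/\delta))/\varepsilon^2)$ examples. \qed

\begin{thebibliography}{99}

\bibitem[Amir et~al.(2021)]{amir2021}
Idan Amir, Tomer Koren, and Roi Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{Conference on Learning Theory}, 2021.

\bibitem[Attias et~al.(2024)]{attias2024}
Idan Attias, Gintare Karolina Dziugaite, Mahdi Haghifam, Roi Livni, and Daniel M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. In \emph{International Conference on Machine Learning}, 2024.

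\bibitem[Bassily et~al.(2016)]{bassily2016}
Raef Bassily, Kobbi Nissim, Adam Smith, Thomas Steinke, Uri Stemmer, and Jonathan Ullman. Algorithmic stability for adaptive data analysis. In \emph{Symposium on Theory of Computing}, 2016. arXiv:1511.02513.

\bibitem[Dwork et~al.(2015a)]{dwork2015a}
Cynthia Dwork, Vitaly Feldman, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Aaron Roth. Preserving statistical validity in adaptive data analysis. In \emph{Symposium on Theory of Computing}, 2015.

\bibitem[Dwork et~al.(2015b)]{dwork2015b}
Cynthia Dwork, Vitaly Feldman, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Aaron Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Dwork et~al.(2015c)]{dwork2015c}
Cynthia Dwork, Adam Smith, Thomas Steinke, Jonathan Ullman, and Salil Vadhan. Robust traceability from trace amounts. In \emph{Symposium on Foundations of Computer Science}, 2015.

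\bibitem[Elder(2016)]{elder2016}
Sam Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

\bibitem[Feldman(2016)]{feldman2016}
Vitaly Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Feldman et~al.(2017)]{feldman2017}
Vitaly Feldman, Crist\'obal Guzm\'an, and Santosh Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In \emph{Symposium on Discrete Algorithms}, 2017.

\bibitem[Goujaud et~al.(2023)]{goujaud2023}
Baptiste Goujaud, Adrien Taylor, and Aymeric Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem[Hardt and Ullman(2014)]{hardt2014}
Moritz Hardt and Jonathan Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{Symposium on Foundations of Computer Science}, 2014.

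\bibitem[Livni(2024)]{livni2024}
Roi Livni. Making progress based on false discoveries. In \emph{Innovations in Theoretical Computer Science}, 2024. arXiv:2204.08809.

\bibitem[Lyu and Talwar(2024)]{lyu2024}
Xin Lyu and Kunal Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
Colin McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Nissim et~al.(2023)]{nissim2023}
Kobbi Nissim, Uri Stemmer, and Eliad Tsfadia. Adaptive data analysis in a balanced adversarial model. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2305.15452.

\bibitem[Rana et~al.(2026)]{rana2026}
Abhik Rana, Aritra Das, Mihir More, and Debayan Gupta. Learning in the right directions: Algorithmically adjusted Rademacher complexity in deep neural networks. arXiv:2611.36586, 2026.

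\bibitem[Schliserman et~al.(2024)]{schliserman2024}
Matan Schliserman, Uri Sherman, and Tomer Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

\bibitem[Steinke and Ullman(2015)]{steinke2015}
Thomas Steinke and Jonathan Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{Conference on Learning Theory}, 2015. arXiv:1410.1228.

\end{thebibliography}
\end{document}
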